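# Age of Information for Constrained Scheduling without Feedback: A Lower Bound for Bernoulli Traffic and Sharp Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** An access point serves several sources over independent memoryless erasure channels, one packet per slot, under a long-term rate constraint. For zero feedback and generate-at-will (GAW) traffic, Zhu, Lo, Lin and Zhang proved a closed-form lower bound on the weighted age of information (AoI) and attained it for special parameters. We extend this bound to Bernoulli traffic. The new bound is strictly larger unless the traffic is GAW and all ideal periods are integers. For zero feedback and GAW traffic, we show that the optimum exceeds their bound by less than half a slot and by a factor of at most $8-4\sqrt3\approx1.0718$. No smaller factor holds for all instances. For zero feedback and Bernoulli traffic, a policy that ignores the arrivals is within the golden ratio of the optimum, and no such policy can guarantee a smaller ratio. With arbitrary feedback, the same policy is within a factor $1+\sqrt2$ of the optimum.

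## I. Introduction

The AoI of a user is the age of the newest update it holds. When transmissions are not acknowledged, a scheduler has to keep this quantity small without observing it. Zhu, Lo, Lin and Zhang [1, Thm. 3] quantified the resulting loss. For weights $\alpha_n$, error probabilities $\varepsilon_n$ and rate limit $\rho$, they showed that under GAW traffic every zero-feedback policy has weighted AoI at least

$$A+\frac12,\qquad A\triangleq\frac1{2\rho}\Big(\sum_n\sqrt{\alpha_n\frac{1+\varepsilon_n}{1-\varepsilon_n}}\Big)^2. \tag{1}$$

They attained (1) when the ideal periods of the sources are integers that admit a collision-free periodic schedule. The bound has since been applied to random access [2].

Square-root bounds of this kind go back to data broadcast [3]. The factor $(1+\varepsilon_n)/(1-\varepsilon_n)$ appears in [4] for equally spaced transmissions. For error-free broadcast without a rate constraint, a $9/8$-approximation [5] and an approximation scheme [6] are known. For lossy channels, cyclic schedulers are designed in [7], [8], and [8] gets arbitrarily close to the best cyclic schedule for two sources.

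Less is known under Bernoulli traffic. Here [1] bounds the AoI of a drift-plus-penalty (DPP) policy from above, but derives no lower bound that depends on the arrival rates. The lower bounds of [9], [10] do not reflect the absence of feedback, and the resulting worst-case guarantee for randomized and max-weight policies is a factor $4$. This leaves three questions.

(i) Can one lower bound account for both zero feedback and random arrivals?

(ii) How far can the optimum lie above (1) for arbitrary parameters?

(iii) How much can a scheduler gain by observing arrivals and feedback?

Our contributions are as follows. Table I compares them with earlier work.

(i) *Lower bound:* We show that a lossy channel without feedback is, in expectation, a mixture of channels that deliver exactly every $k$th transmission. This gives a zero-feedback bound for Bernoulli traffic that contains (1) (Theorem 3).

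(ii) *GAW traffic:* With zero feedback, the optimum is less than $A+1$ (Theorem 5) and at most $(8-4\sqrt3)(A+\frac12)$. This factor is the smallest that holds for all instances (Theorem 6).

(iii) *Bernoulli traffic:* With zero feedback, the worst-case cost of ignoring arrivals is exactly the golden ratio (Theorem 7). We also find the exact worst-case cost of ignoring both arrivals and feedback (Theorem 8).

**Table I. Earlier results and ours.**

| Setting | Earlier | This paper |
|---|---|---|
| Zero feedback, lower bound | GAW traffic [1] | Bernoulli traffic |
| Zero feedback, GAW | (1) attained in special cases [1] | gap $<1/2$ and sharp ratio $8-4\sqrt3$ |
| Zero feedback, Bernoulli | ratio $4$ for $\rho=1$ [9], [10] | ratio $1.618\ldots$ |
| Any feedback, Bernoulli | ratio $4$ for $\rho=1$ [9], [10] | ratio $1+\sqrt2$ |

Section II gives the model and Section III the lower bound. Sections IV and V construct and analyze policies for GAW and Bernoulli traffic. Section VI adds feedback, Section VII evaluates the bounds, and Section VIII concludes.

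## II. System Model

### A. Network Description

We use the model of [1]. There are sources $n\in\mathcal N=\{1,\dots,N\}$ and slots $t\in\mathbb N=\{0,1,\dots\}$. Source $n$ generates a packet at the start of slot $t$, written $d_{n,t}=1$, with probability $\lambda_n\in(0,1]$. Only its newest packet is kept. GAW traffic means that every $\lambda_n=1$.

The actions $a_{n,t}\in\{0,1\}$ satisfy $\sum_na_{n,t}\le1$. A transmission of source $n$ fails with probability $\varepsilon_n\in[0,1)$, and $u_{n,t}=1$ denotes a success. All arrival and channel variables are independent.

The local age starts at $w_{n,0}=0$. It drops to $0$ at each arrival and otherwise grows by one. The AoI starts at $h_{n,0}=1$ and evolves as

$$h_{n,t+1}=\begin{cases}w_{n,t}+1,&u_{n,t}=1,\\ h_{n,t}+1,&u_{n,t}=0.\end{cases}\tag{2}$$

### B. Problem Formulation

A policy may use private randomness, its past actions, the arrivals up to the current slot, and any available feedback. Feedback is information about earlier outcomes, possibly delayed or corrupted by independent noise. Under *zero feedback* there is none. A policy is *oblivious* if it uses private randomness only.

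Given weights $\alpha_n>0$ summing to $1$ and a limit $\rho\in(0,1]$, define

$$J^\pi=\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_n\alpha_n\mathbb E\,h_{n,t}.$$

A policy is *feasible* if $\limsup_T\frac1T\sum_{t<T}\sum_n\mathbb E\,a_{n,t}\le\rho$. Let $J^*$ be the infimum of $J^\pi$ over feasible policies in the feedback model under discussion.

We write

$$c_n=\frac{1+\varepsilon_n}{1-\varepsilon_n},\qquad \beta_n=\frac{1-\lambda_n}{\lambda_n},\qquad \Lambda=\sum_n\alpha_n\beta_n,\qquad B=\sum_n\alpha_n\sqrt{\beta_n(\beta_n+1)}.$$

Note that $\mathbb E\,w_{n,t}\to\beta_n$. Let $\mathcal Q=\{\boldsymbol q\ge0:\sum_nq_n\le\rho\}$. By the Cauchy–Schwarz inequality,

$$\min_{\boldsymbol q\in\mathcal Q}\sum_n\frac{\alpha_nc_n}{2q_n}=A,\quad\text{attained only at}\quad q_n=r_n\triangleq\frac{\rho\sqrt{\alpha_nc_n}}{\sum_m\sqrt{\alpha_mc_m}}.\tag{3}$$

We call $1/r_n$ the *ideal period* of source $n$.

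Finally, $\langle y\rangle=\{y\}(1-\{y\})$, where $\{y\}$ is the fractional part. This is the variance of a random variable with mean $y$ that takes two consecutive integer values. For $y\ge0$ we have $\langle y\rangle\le\min(y,1/4)$.

## III. Zero-Feedback Scenarios: Lower Bound

### A. Reduction to Error-Free Channels

Fix a source and drop its index. For $k\ge1$ let $\omega_k=(1-\varepsilon)^2\varepsilon^{k-1}$, with $0^0=1$. Then

$$\sum_{k>i}\omega_k=(1-\varepsilon)\varepsilon^i,\qquad\sum_kk\,\omega_k=1,\qquad\sum_kk^2\omega_k=c.\tag{4}$$

For $1\le j\le k$, let $h_t^{k,j}$ be the AoI that the same arrivals and actions would produce if the $l$th transmission of the source succeeded exactly when $l\equiv j\pmod k$.

**Lemma 1.** *Under zero feedback, every policy satisfies*

$$\mathbb E\,h_t=\sum_{k\ge1}\omega_k\sum_{j=1}^k\mathbb E\,h_t^{k,j}\quad\text{for all }t.$$

*Proof.* Condition on all arrivals and actions. Under zero feedback they are independent of the channel variables. Let $g_l$ be the generation time of the packet sent in the $l$th transmission, with $g_l=-1$ for $l\le0$. If $U$ transmissions precede slot $t$, the conditional mean of $h_t$ is

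$$\sum_{i\ge0}(1-\varepsilon)\varepsilon^i(t-g_{U-i})=\sum_{k\ge1}\omega_k\sum_{i=0}^{k-1}(t-g_{U-i}),$$

by (4). The indices $U,\dots,U-k+1$ are the latest in their residue classes modulo $k$. Hence the inner sum equals $\sum_jh_t^{k,j}$. ∎

### B. The Bound

For $q\in[0,1]$ define

$$H_\lambda(q)=\sup_{\theta\in\mathbb N}\Big[\frac1\lambda+\theta-q\mu_\theta\Big],\qquad\mu_\theta=\frac\theta\lambda+\frac{\theta(\theta-1)}2.$$

This function is nonincreasing and lower semicontinuous, and $H_\lambda(0)=\infty$.

**Lemma 2.** *Let $h_t$ follow (2) for random indicators $u_t$ such that each $u_\tau$ is independent of $(d_t)_{t>\tau}$. If $\frac1T\sum_{t<T}\mathbb E\,u_t\to q$ along a sequence of horizons, then along that sequence*

$$\liminf\frac1T\sum_{t<T}\mathbb E\,h_t\ge H_\lambda(q).$$

*Moreover, $H_\lambda(q)=1/\lambda$ for $q\ge\lambda$, and*

$$H_\lambda(q)=\frac12+\frac1{2q}+\frac q2\Big[\beta(\beta+1)+\Big\langle\frac1q-\frac1\lambda\Big\rangle\Big]\quad\text{for }0<q\le\lambda.\tag{5}$$

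*For all $q\in(0,1]$ and $x\in[0,1]$,*

$$H_\lambda(q)\ge\frac12+\frac{1-x^2}{2q}+x\sqrt{\beta(\beta+1)}.\tag{6}$$

*Proof.* See Appendix A. ∎

To state the bound in closed form, let

$$\Phi(A,B)=\frac12+\max_{0\le x\le1}\big[(1-x^2)A+xB\big]=\begin{cases}\frac12+A+\frac{B^2}{4A},&B\le2A,\\[2pt] \frac12+B,&B>2A.\end{cases}$$

**Theorem 3.** *Under zero feedback and Bernoulli traffic,*

$$J^*\ \ge\ \underline J\triangleq\min_{\boldsymbol q\in\mathcal Q}\sum_n\alpha_n\sum_{k\ge1}k\,\omega_{n,k}H_{\lambda_n}\Big(\frac{q_n}k\Big)\ \ge\ \Phi(A,B).\tag{7}$$

*Moreover, $\underline J>A+\frac12$ unless every $\lambda_n=1$ and every $1/r_n$ is an integer.*

*Proof.* See Appendix B. ∎

**Remark 1.** GAW traffic has $B=0$, and $\Phi(A,0)$ is the bound (1). For one error-free source with $1/\rho-1/\lambda\in\mathbb N$, we have $J^*=\Phi(A,B)$ (Appendix E), so the coefficient of $B^2/A$ cannot be increased.

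**Remark 2.** The error-free single-source problem behind Lemma 2 is familiar from Whittle index computations [11]. The weights $\omega_k$ occur in the age formula for two-source cyclic GAW schedules in [8, Eq. (29)]. The first identity in (4) is an instance of Khinchine's representation of a decreasing distribution as a mixture of uniform ones. The new point is that the mixture holds for policies that react to arrivals, and that each component is again causal.

## IV. Zero-Feedback Scenarios: GAW Traffic

### A. Cost of Uneven Spacing

Consider an oblivious policy, and let $t_1<t_2<\cdots$ be the transmission slots of source $n$. The source is *served regularly at rate* $q_n>0$ if $t_{l+1}-t_l\le C$ and $|t_l-l/q_n|\le\zeta_l$, for some nonrandom $C$ and $\zeta_l=o(l)$. Its *$k$-step jitter* is

$$W_{n,k}=\limsup_{L\to\infty}\frac1L\sum_{l=1}^L\mathbb E\Big(t_{l+k}-t_l-\frac k{q_n}\Big)^2.$$

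**Lemma 4.** *An oblivious policy has $J^\pi=J^\pi_{\rm GAW}+\Lambda$, where $J^\pi_{\rm GAW}$ is its value under GAW traffic. If it serves each source regularly at rate $q_n$, with $\boldsymbol q\in\mathcal Q$, then it is feasible and*

$$J^\pi_{\rm GAW}\le\frac12+\frac12\sum_n\alpha_n\sum_k\omega_{n,k}\Big(\frac{k^2}{q_n}+q_nW_{n,k}\Big).\tag{8}$$

*Proof.* See Appendix C. ∎

Both of our policies place *marks* on $[0,\infty)$, each labelled with a source or as idle. Slot $t$ takes the label of the $(t+1)$th smallest mark. The marks will have two properties:

- Every interval of length $y$ contains $y+O(\log(y+2))$ marks, with a nonrandom constant.
- The marks of source $n$ have spacing exactly $1/q_n$ and start in $[0,1/q_n)$.

Source $n$ is then served regularly at rate $q_n$. Also, $t_{l+k}-t_l$ is the number of marks in the half-open window of length $k/q_n$ that starts at its $l$th mark.

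### B. A Policy within Half a Slot

Given a positive $\boldsymbol q\in\mathcal Q$, add an idle stream of rate $q_0=1-\sum_nq_n$ if $q_0>0$. Draw independent phases $\xi_n$ uniformly from $[0,1)$. The *merge policy* $\pi^{\rm M}(\boldsymbol q)$ gives stream $n$ the marks $(l+\xi_n)/q_n$, $l\in\mathbb N$. With a heap it needs $O(\log(N+1))$ operations per slot.

**Theorem 5.** *Under Bernoulli traffic, $\pi^{\rm M}(\boldsymbol q)$ is feasible and*

$$J^{\pi^{\rm M}(\boldsymbol q)}\le\sum_n\alpha_n\Big(\frac{c_n}{2q_n}+1-\frac{q_n}2\Big)+\Lambda.\tag{9}$$

*In particular, $J^{\pi^{\rm M}(\boldsymbol r)}<A+1+\Lambda$. Under zero feedback and GAW traffic,*

$$A+\tfrac12\le J^*<A+1.$$

*Proof.* Every interval of length $y$ contains $y\pm(N+1)$ marks, so Lemma 4 applies. Condition on $\xi_n$. A window of source $n$ contains $k$ of its own marks. The counts from the other streams $m$ are independent, and each takes two consecutive values and has mean $kq_m/q_n$. Therefore

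$$W_{n,k}=\sum_{m\ne n}\Big\langle\frac{kq_m}{q_n}\Big\rangle\le\frac{k(1-q_n)}{q_n},\tag{10}$$

where the sum includes the idle stream. Substituting in (8) and using (4) gives (9). The remaining claims follow from (3) and Theorem 3. ∎

**Remark 3.** Ordering transmissions by ideal times is the fair-queueing approach to broadcast [12]. Independent phases make the variances add, which gives a gap that is bounded uniformly in $N$, $\rho$ and the $\varepsilon_n$. For $N=1$ and $q_1=\rho$, (10) gives $W_{1,k}=\langle k/\rho\rangle$. Comparing (8) with (5) and (7), we get $J^*=\underline J$ for a single GAW source under zero feedback. This agrees with the classical optimality of balanced sequences [13].

### C. The Sharp Ratio

When $A$ is small, half a slot is a large relative gap. A second construction covers this regime.

**Theorem 6.** *Let $\kappa=8-4\sqrt3$. Under zero feedback and GAW traffic, every instance has a feasible oblivious policy with*

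$$J^\pi\le\kappa\Big(A+\frac12\Big).$$

*For each $N$, the supremum of $J^*/(A+\frac12)$ over weights, error probabilities and $\rho\in(0,1]$ equals $\kappa$.*

*Proof.* See Appendix D. ∎

**Remark 4.** The construction rounds rates so that their ratios are powers of two. This is Roundy's method [14], in the randomized form of [15], and it has been applied to AoI in [16]. The layout of the rounded rates is in the spirit of the almost uniform schedulers of [7]. The additional work is to control the jitter for every $k$ and to handle a source with $r_n>1/2$. The extremal instances have $\rho=\sqrt3-1$. We do not claim that $\kappa$ is optimal when $\rho$ is fixed at $1$.

## V. Zero-Feedback Scenarios: Bernoulli Traffic

A policy that sees arrivals can send packets while they are fresh and avoid repeating old ones. Theorem 3 limits the gain from doing so.

**Theorem 7.** *Let $\varphi=(1+\sqrt5)/2$. Under zero feedback and Bernoulli traffic,*

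$$J^{\pi^{\rm M}(\boldsymbol r)}<A+1+\Lambda\le\varphi\,\underline J\le\varphi J^*.$$

*For every $\varphi'<\varphi$ there is an instance on which every feasible oblivious policy has $J^\pi>\varphi'J^*$.*

*Proof.* See Appendix E. ∎

**Remark 5.** Put $A_0=\frac1{2\rho}\big(\sum_n\sqrt{\alpha_n/(1-\varepsilon_n)}\big)^2$. The guarantee of [1, Thm. 7] for the DPP policy with parameter $V>0$ is

$$J^{\rm DPP}\le2A_0+\Lambda+\frac{V(\rho^2+1)}2.\tag{11}$$

Take $q_n$ proportional to $\sqrt{\alpha_n/(1-\varepsilon_n)}$, with sum $\rho$. The right side of (9) then equals

$$2A_0+\Lambda-\sum_n\alpha_n\frac{(1-q_n)^2}{2q_n},$$

which is smaller than (11) on every instance. This compares guarantees only. The DPP policy may perform better than (11) indicates.

## VI. Extension to Imperfect-Feedback Scenarios

Lemma 1 needs zero feedback, but Lemma 2 does not. We can therefore apply Lemma 2 directly to the successful transmissions. Let $\psi(y)=(y+\sqrt{y^2+4})/2$ and $\bar\varepsilon=\max_n\varepsilon_n$.

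**Theorem 8.** *Under Bernoulli traffic and any feedback, including perfect feedback,*

$$J^*\ge\min_{\boldsymbol q\in\mathcal Q}\sum_n\alpha_nH_{\lambda_n}\big((1-\varepsilon_n)q_n\big)\ge\Phi(A_0,B),$$

*and*

$$\psi(y)J^*\ge yA_0+1+\Lambda\quad\text{for all }y\ge1.\tag{12}$$

*Consequently,*

$$J^{\pi^{\rm M}(\boldsymbol r)}\le\psi(1+\bar\varepsilon)J^*<(1+\sqrt2)J^*.$$

*Under perfect feedback and for each $\bar\varepsilon\in[0,1)$, oblivious policies cannot guarantee a factor smaller than $\psi(1+\bar\varepsilon)$.*

*Proof.* See Appendix E. ∎

**Remark 6.** The best stationary randomized policy has AoI $2A_0+\Lambda$ [1, Remark 8], [9]. By (12) with $y=2$, it is within a factor $1+\sqrt2$ of the optimum. By (11), so is the DPP policy whenever $V\le1$. This improves the factor $4$ of [9], [10] for Bernoulli traffic in the present model.

## VII. Numerical Results

Table II evaluates the formulas on the four-source example of [1], with weights in ratio $1:4:9:36$ and $\varepsilon_n=0.1$. We take $\rho=0.1$, zero feedback and a common arrival probability $\lambda$. Then $A=17.6$ and $A_0=16$. No simulation is involved, and lower bounds are rounded down.

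**Table II. Lower bounds and guarantees.**

| $\lambda$ | Bound (1) | $\Phi(A,B)$ | $A+1+\Lambda$ | (11) as $V\to0$ |
|---|---|---|---|---|
| 1 | 18.10 | 18.10 | 18.6 | 32 |
| 0.1 | 18.10 | 19.37 | 27.6 | 41 |
| 0.05 | 18.10 | 23.49 | 37.6 | 51 |
| 0.02 | 18.10 | 49.99 | 67.6 | 81 |

## VIII. Conclusions

We extended the zero-feedback bound of [1] to Bernoulli traffic and found the exact worst-case ratio between the optimum and the original bound under GAW traffic. We also found the exact worst-case cost of oblivious scheduling, with and without feedback. We have not determined the best additive constant in Theorem 5, or the value of $J^*$ for general instances. Any guarantee below the golden ratio for Bernoulli traffic requires a policy that reacts to arrivals.

## Appendix A. Proof of Lemma 2

For $t\ge\tau\ge0$ let $G_{\tau,t}=(t-w_t-\tau)^+$. This variable depends only on $d_{\tau+1},\dots,d_t$, and

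$$\Pr(G_{\tau,t}=0)=(1-\lambda)^{t-\tau},\qquad\Pr(G_{\tau,t}=i)=\lambda(1-\lambda)^{t-\tau-i}\quad(1\le i\le t-\tau).$$

Summed over $t$, these probabilities give $1/\lambda$ and $1$ respectively. Hence, for $\theta\in\mathbb N$,

$$\sum_{t\ge\tau}\mathbb E(\theta-G_{\tau,t})^+=\mu_\theta.\tag{13}$$

If $\tau$ is the last delivery slot in $[0,t]$, then

$$h_{t+1}-1-w_t=(t-w_t)-(\tau-w_\tau)\ge G_{\tau,t}.$$

If there is no such slot, then $h_{t+1}=t+2$ and $h_{t+1}-1-w_t\ge G_{0,t}$. In both cases,

$$h_{t+1}\ge1+w_t+\theta-(\theta-G_{0,t})^+-\sum_{\tau\le t}u_\tau(\theta-G_{\tau,t})^+.$$

Take expectations and sum over $t\le T-2$. Since $u_\tau$ is independent of $G_{\tau,t}$, (13) gives

$$\sum_{t<T}\mathbb E\,h_t\ge\sum_{t\le T-2}(1+\mathbb E\,w_t+\theta)-\mu_\theta\Big(1+\sum_{\tau<T}\mathbb E\,u_\tau\Big).$$

Divide by $T$, use $1+\mathbb E\,w_t\to1/\lambda$, and take the supremum over $\theta$. This proves the first claim.

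For $q\ge\lambda$ we have $q\mu_\theta\ge\theta$, so $H_\lambda(q)=1/\lambda$. For $0<q\le\lambda$, put $P=\theta+1/\lambda$. Then $2\mu_\theta=P(P-1)-\beta(\beta+1)$, and

$$P-q\mu_\theta=\frac12+\frac1{2q}+\frac q2\Big[\beta(\beta+1)+\Big(P-\frac1q\Big)\Big(1+\frac1q-P\Big)\Big].$$

The last product is nonnegative only for $P\in[1/q,1/q+1]$. An admissible $P$ lies in this interval, and there the product equals $\langle1/q-1/\lambda\rangle$. This proves (5).

For $q\le\lambda$, (6) follows from (5) and the inequality $\frac{x^2}{2q}+\frac q2\beta(\beta+1)\ge x\sqrt{\beta(\beta+1)}$. For $q>\lambda$, it follows from $H_\lambda(q)=H_\lambda(\lambda)$ and $1-x^2\ge0$. ∎

## Appendix B. Proof of Theorem 3

Given a feasible policy, choose horizons along which $\frac1T\sum_{t<T}\mathbb E\,a_{n,t}\to q_n$ for every $n$. Then $\boldsymbol q\in\mathcal Q$.

The deliveries that define $h_{n,t}^{k,j}$ are determined by present and past actions, so they are independent of future arrivals. Their number before $T$ differs from $\frac1k\sum_{t<T}a_{n,t}$ by at most one. Lemma 2 therefore applies with rate $q_n/k$. Lemma 1 and Fatou's lemma now give $J^\pi\ge\underline J$.

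The objective in (7) is lower semicontinuous, so its minimum is attained, necessarily with all $q_n>0$. By (6), (4) and (3), for every $x\in[0,1]$ the objective is at least

$$\frac12+(1-x^2)\sum_n\frac{\alpha_nc_n}{2q_n}+xB\ge\frac12+(1-x^2)A+xB.$$

Thus $\underline J\ge\Phi(A,B)$.

If some $\lambda_n<1$, then $B>0$ and $\Phi(A,B)>A+\frac12$. If every $\lambda_n=1$, then by (5) the objective equals

$$\frac12+\sum_n\alpha_n\Big[\frac{c_n}{2q_n}+\frac{q_n}2\sum_k\omega_{n,k}\Big\langle\frac k{q_n}\Big\rangle\Big].$$

Since $\omega_{n,1}>0$, (3) shows that this equals $A+\frac12$ only if $\boldsymbol q=\boldsymbol r$ and every $\langle1/r_n\rangle=0$. ∎

## Appendix C. Proof of Lemma 4

Fix a source, and let $\tau_t$ be its last successful slot before $t$. Its AoI equals its GAW AoI plus $w_{\tau_t}$, with the extra term absent before the first success. For an oblivious policy, $\tau_t$ is independent of the arrivals.

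If some source has finitely many successes with positive probability, both $J^\pi$ and $J^\pi_{\rm GAW}$ are infinite. Otherwise $\tau_t\to\infty$ almost surely for each source, so $\mathbb E\,w_{\tau_t}\to\beta$. This proves the first claim.

Now assume regular service and GAW traffic. The source transmits $qT+o(T)$ times before $T$, uniformly over outcomes, which gives feasibility. Choose a nonrandom $L=L(T)$ with $t_L\ge T$ and $L/T\to q$. Set $t_l=-1$ for $l\le0$, and put $Y_l=t_{l+k}-t_l$.

For $j\equiv l\pmod k$, the process $h_t^{k,j}$ takes the values $1,\dots,Y_l$ on the slots $t_l+1,\dots,t_{l+k}$. Hence

$$\frac1T\sum_{j=1}^k\sum_{t<T}\mathbb E\,h_t^{k,j}\le\frac1{2T}\sum_{l=1-k}^L\mathbb E\,Y_l(Y_l+1).$$

By telescoping, $\frac1L\sum_{l=1}^LY_l\to k/q$ uniformly. So the limit superior of the right side is at most $\frac12(k^2/q+qW_k+k)$.

The right side is also $O(k^3)$ uniformly in $T$, which is summable against $\omega_k$. Lemma 1, the reverse Fatou lemma and (4) give (8). ∎

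## Appendix D. Proof of Theorem 6

**Sharpness.** Take all $\varepsilon_n=0$ and $\rho=\sqrt3-1$, and let $\alpha_1\to1$. The choice $\theta=1$ gives $H_1(q)\ge2-q$, so Theorem 3 yields $J^*\ge\alpha_1(2-\rho)$. Meanwhile $A+\frac12\to(1+\rho)/(2\rho)$. The ratio is therefore at least $2\rho(2-\rho)/(1+\rho)=\kappa$ in the limit.

For the upper bound, put

$$\delta=\kappa-1=0.071796\ldots,\qquad\gamma=\frac1{2\ln^22}=1.040684\ldots$$

We have $\alpha_nc_n=(2A/\rho)r_n^2$. By (8) and (4), a policy with regular service satisfies $2J^\pi-\kappa\le(2A/\rho)\Gamma$, where

$$\Gamma=\sum_n\frac{r_n^2}{c_n}\sum_k\omega_{n,k}\Big(\frac{k^2}{q_n}+q_nW_{n,k}-\delta k\Big).$$

It suffices to construct such a policy with $\boldsymbol q\in\mathcal Q$ and $\Gamma\le\kappa\rho$.

Let $s(k)$ be the number of ones in the binary expansion of $k$. From $k\ge2^{s(k)}-1$ we get

$$s(k)^2\le\frac{4k}3\quad(k\ge0).\tag{14}$$

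Together with $s(2)=1$, this gives $s(k)^2\le\frac49k^2$ and $s(k)^2+1\le\frac59k^2$ for $k\ge2$.

### Step 1: Rounding

*Let $\mathcal M\subseteq\mathcal N$ be nonempty, let $R=\sum_{\mathcal M}r_n$, and let $\nu_n\ge0$. There are positive rates $(q_n)_{n\in\mathcal M}$ with sum $R$, whose ratios are powers of two, such that*

$$\sum_{\mathcal M}\Big(\frac{r_n^2}{q_n}+\nu_nq_n\Big)\le\gamma\sum_{\mathcal M}(r_n+\nu_nr_n).\tag{15}$$

To see this, draw $\sigma$ uniformly from $[0,1)$ and put $p_n=r_n2^{-\{\log_2r_n-\sigma\}}$. The ratios of the $p_n$ are powers of two. Also $\mathbb E\,p_n=r_n/(2\ln2)$ and $\mathbb E[1/p_n]=1/(r_n\ln2)$.

Let $X=\sum r_n^2/p_n$, $Y=\sum p_n$ and $Z=\sum\nu_np_n$, and set $q_n=Rp_n/Y$. Since $XY\ge R^2$, the left side of (15) is

$$\frac{XY}R+\frac{RZ}Y\le\frac{X(Y+Z)}R.$$

By Cauchy–Schwarz, $\mathbb E\sqrt{X(Y+Z)}\le\sqrt{\mathbb EX\,\mathbb E(Y+Z)}$. So some $\sigma$ has $X(Y+Z)\le\mathbb EX\,\mathbb E(Y+Z)$, which gives (15).

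### Step 2: Marks for rounded rates

Take such rates and a number $b$ with $R\le b\le1$. Write $\bar q=\max_{\mathcal M}q_n$ and $q_n=\bar q\,2^{-e_n}$. Put

$$F=b/\bar q\ge1,\qquad M=\lceil F\rceil,\qquad\eta=M-F.$$

Lay out half-open intervals $I_n$ of length $2^{-e_n}$ consecutively from $0$, longest first. They lie in $[0,F)$, and each starts at a multiple of its length.

Let $\operatorname{rev}(\sum_ij_i2^i)=\sum_ij_i2^{-i-1}$, for binary digits $j_i$, be the van der Corput sequence. For each dyadic interval of length $2^{-e}$ in $[0,1)$, the integers $j$ with $\operatorname{rev}(j)$ in that interval form one residue class modulo $2^e$.

For each *frame* $j\in\mathbb N$ and *column* $0\le i<M$, place a *cell* at position $(j+i/M)/\bar q$. The cell is:

- a mark of source $n$, if $i+\operatorname{rev}(j)\in I_n$;
- a *hole*, carrying no mark, if $i+\operatorname{rev}(j)\ge F$;
- an idle mark otherwise.

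Source $n$ occupies one column in every $2^{e_n}$th frame. Its marks thus have spacing $1/q_n$ and start in $[0,1/q_n)$.

Holes occur only in the last column, and only if $M\ge2$. Among any $2^e$ consecutive frames there are $\lfloor2^e\eta\rfloor$ or $\lfloor2^e\eta\rfloor+1$ holes. Splitting $z$ into powers of two gives the following property.

**(P)** The number of holes in $z$ consecutive frames lies in an interval of length $s(z)$ that depends only on $z$ and contains $\eta z$.

In particular, an interval of length $y$ contains $by+O(\log(y+2))$ of these marks.

A window of length $k/q_n$ that starts at a mark of source $n$ contains $Mk2^{e_n}$ cells. These include the last-column cells of $k2^{e_n}$ consecutive frames. By (P), its number of marks lies in a fixed interval of length $s(k)$. By telescoping, the average of this number over successive windows is $kb/q_n$. Its mean square deviation from $kb/q_n$ is therefore

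$$\text{at most }s(k)^2/4\text{ for every }k,\quad\text{and equal to }\langle b/q_n\rangle\text{ for }k=1.\tag{16}$$

### Step 3: All $r_n\le1/2$

Use Steps 1 and 2 with $\mathcal M=\mathcal N$, $b=1$ and $\nu_n=\frac{r_n^2}{4c_n}\sum_k\omega_{n,k}s(k)^2$. By (16), (15) and (4),

$$\Gamma\le\sum_n\frac{r_n}{c_n}\sum_k\omega_{n,k}\Big[\gamma k^2+\frac\gamma4r_n^2s(k)^2-\delta r_nk\Big].$$

For $k=1$ the bracket is convex in $r_n\in[0,\frac12]$, so it is at most $\max\{\gamma,\frac{17}{16}\gamma-\frac\delta2\}<1.07$. For $k\ge2$ it is at most $\frac{37}{36}\gamma k^2<1.07k^2$. Hence $\Gamma\le\kappa\rho$.

### Step 4: One source has $r_1=r>1/2$

If $r=1$, then $N=1$, and transmitting in every slot attains $A+\frac12$. So assume $r<1$, and put $b=1-r$ and $m=b/r<1$.

Apply Steps 1 and 2 to $\mathcal M=\mathcal N\setminus\{1\}$, with this $b$ and with $\nu_n=0$. If $N=1$, take $\bar q=b$ and $F=M=1$, and make every cell idle. Give source 1 the rate $q_1=r$ and the additional marks $(l+\xi)/r$, $l\in\mathbb N$, where $\xi$ is uniform on $[0,1)$. The combined marks have the two properties of Section IV-A.

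Define

$$\chi_{n,k}=\frac{q_n^2W_{n,k}-\delta q_nk}{k^2},\qquad\text{so that}\qquad\Gamma\le\sum_n\frac{r_n^2}{q_n}\Big(1+\sup_k\chi_{n,k}\Big).$$

We will prove the following upper bounds, for all $k$.

| Range of $r$ | $\chi_{1,k}$ | $\chi_{n,k}$ for $n\ne1$ |
|---|---|---|
| $4/7\le r<1$ | $\delta$ | $0.027$ |
| $1/2<r<4/7$ | $0.057$ | $0.042$ |

These bounds finish the proof. By (15), the first row gives

$$\Gamma\le\kappa r+1.027\gamma(\rho-r)\le\kappa\rho.$$

Since $1.042\gamma<1.085$ and $r>\rho/2$, the second row gives

$$\Gamma\le1.057r+1.085(\rho-r)\le1.071\rho<\kappa\rho.$$

**Sources $n\ne1$.** Their windows are nonrandom. The number of marks of source 1 in such a window has mean $kr/q_n$ and variance at most $1/4$. So $W_{n,k}$ exceeds the deviation in (16) by at most $1/4$. Recall that $q_n\le b$.

For $k\ge2$ this gives $\chi_{n,k}\le5b^2/36$. For $k=1$ and $q_n\le b/2$, it gives $\chi_{n,1}\le b^2/8$. For $k=1$ and $q_n>b/2$,

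$$\chi_{n,1}\le(b-q_n)(2q_n-b)+\frac{q_n^2}4-\delta q_n\le\frac{(3b-\delta)^2}7-b^2.$$

All three bounds are convex in $b$. Checking the endpoints shows that they are below $0.027$ on $[0,3/7]$ and below $0.042$ on $[0,1/2]$.

**Source 1.** Let $\vartheta=F/M\in(\frac12,1]$, and measure positions in units of the cell spacing. A window of source 1 then has length $\ell=km/\vartheta$. If it contains $D$ cells that are not holes, then $t_{l+k}-t_l-k/r=D-km$.

Averaging over $l\le L$ and over $\xi$ makes the left end of the window uniform on a long interval. Since $D$ is bounded, boundary effects vanish as $L\to\infty$. We may therefore write the left end as $Mj+i-y$, where $j$, $i$ and $y$ are independent and uniform on a long range of frames, on $\{0,\dots,M-1\}$ and on $[0,1)$ respectively. Expectations below are taken in this limit.

The window contains $z=\lceil\ell-y\rceil$ cells, of which $z'=\lfloor(i+z)/M\rfloor$ lie in the last column. Let $K=z-D$ be the number of holes. Since $\vartheta=1-\eta/M$,

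$$D-km=\vartheta(z-\ell)-\eta\Big(z'-\frac zM\Big)-(K-\eta z').$$

The first term has mean zero. The second has mean zero given $y$, and the third has mean zero given $(y,i)$. The three terms are thus orthogonal.

Both $z$, and $z'$ given $y$, take at most two consecutive values. Using (P) for the third term, we obtain

$$W_{1,k}\le\frac12+\frac14\mathbb E\,s(z')^2,\qquad\mathbb E\,z'=\frac{km}F\le km.\tag{17}$$

*Case $k\ge3$.* By (14) and (17), $W_{1,k}\le\frac12+\frac{km}3$. Hence

$$\chi_{1,k}\le\frac{r^2}{18}+\frac{r(1-r)}9\le\frac1{18}<0.057.$$

*Case $k=2$.* Here $\ell<2M$, so $z'\le2$ and $s(z')^2\le z'$. Then (17) gives $W_{1,2}\le(1+m)/2=1/(2r)$, so $\chi_{1,2}\le r(1-4\delta)/8$. This is below $0.057$ for $r\le4/7$. It is below $\delta$ for $r\le4/5$, because $\delta>1/14$.

For $r>4/5$ we have $\ell<1$, so $D\in\{0,1\}$. Then $W_{1,2}\le1/4$ and $\chi_{1,2}\le1/16<\delta$.

*Case $k=1$.* Here $\ell<2$, so $D\le2$. Two adjacent cells are never both holes, and each cell is a hole with probability $1-\vartheta$. Therefore

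$$W_{1,1}=m(1-m)+2\Pr(D=2),\qquad\Pr(D=2)=(2\vartheta-1)\Big(\frac m\vartheta-1\Big)^+.$$

If $r\ge2/3$, then $m\le1/2$ and $\Pr(D=2)=0$. Hence

$$\chi_{1,1}=(1-r)(2r-1)-\delta r=\delta-2\big(r-\sqrt3+1\big)^2\le\delta.$$

If $r<2/3$, put $v=\sqrt{2m}-1>0$. The inequality $2\vartheta+m/\vartheta\ge2\sqrt{2m}$ gives $\Pr(D=2)\le v^2$. Direct expansion gives

$$\frac{3+4m}{20}-m(1-m)-2v^2=\frac v{20}\Big[20\Big(v-\frac25\Big)\Big(v-\frac12\Big)+5v^3\Big].$$

The bracket is nonnegative. Indeed, its first term is negative only for $\frac25<v<\frac12$, where it is at least $-0.05$ while $5v^3\ge0.32$. Thus $W_{1,1}\le(3+4m)/20$, and

$$\chi_{1,1}\le\frac{r(4-r)}{20}-\delta r.$$

The right side increases with $r$. It is below $0.057$ at $r=4/7$ and below $0.064<\delta$ at $r=2/3$. This proves all the bounds in the table. ∎

## Appendix E. Proofs of Theorems 7 and 8

**A scalar inequality.** Let $y\ge1$ and $\psi=\psi(y)$, so that $\psi-1/\psi=y$ and $\psi\ge\varphi$. We claim that

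$$\psi H_\lambda(q)\ge\frac y{2q}+1+\beta\qquad(0<q\le1).\tag{18}$$

If $\beta\ge1/15$, then $\sqrt{\beta(\beta+1)}\ge\beta+\frac15$. Taking $x=1/\psi$ in (6) gives

$$\psi H_\lambda(q)\ge\frac\psi2+\frac y{2q}+\beta+\frac15,$$

and $\psi/2>4/5$.

If $\beta<1/15$, take $x=0$ in (6). Since $q\le1$,

$$\psi H_\lambda(q)\ge\frac y{2q}+\frac{\psi+1/\psi}2\ge\frac y{2q}+\frac{\sqrt5}2,$$

and $\sqrt5/2>16/15$. This proves (18).

**Guarantee in Theorem 7.** Apply (18) with $y=1$ to each term of (7). By (4) and (3), $\varphi\underline J\ge A+1+\Lambda$. Theorems 3 and 5 give the other two inequalities.

**Bounds in Theorem 8.** Given a feasible policy, choose horizons and $\boldsymbol q\in\mathcal Q$ as in Appendix B. Each $u_{n,t}$ is independent of future arrivals, and $\mathbb E\,u_{n,t}=(1-\varepsilon_n)\mathbb E\,a_{n,t}$. Lemma 2 gives

$$J^\pi\ge\sum_n\alpha_nH_{\lambda_n}\big((1-\varepsilon_n)q_n\big).$$

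By Cauchy–Schwarz, $\sum_n\alpha_n/(2(1-\varepsilon_n)q_n)\ge A_0$ on $\mathcal Q$. Hence (6) yields the bound $\Phi(A_0,B)$, and (18) yields (12). Finally, $A\le(1+\bar\varepsilon)A_0$, so Theorem 5 and (12) with $y=1+\bar\varepsilon$ give the stated guarantee.

**Sharpness.** Take $N=1$ with error probability $\varepsilon$ and perfect feedback, and let $\psi=\psi(1+\varepsilon)$. Consider the following policy. At the start and after each success, it stays silent for $\theta$ slots and waits for the next arrival. It then transmits in every slot until it succeeds. When $\varepsilon=0$, this policy needs no feedback.

The times between successes are independent copies of $X=\theta+Y+Z$. Here $Y\ge1$ is geometric with mean $1/\lambda$, and $Z$ is the independent number of failures, with mean $\varepsilon/(1-\varepsilon)$. A delivered packet has local age at most $Z$, and $Z$ is independent of the length of the next cycle.

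By the renewal-reward theorem, the policy is feasible for $\rho=1/((1-\varepsilon)\mathbb EX)\le1$. For this $\rho$,

$$J^*\le\frac{\mathbb EX^2}{2\,\mathbb EX}+\frac12+\mathbb EZ.\tag{19}$$

When $\varepsilon=0$, we have $1/\rho=\theta+1/\lambda$ and $\operatorname{Var}X=B^2$. The right side of (19) is then $\Phi(A,B)$, as claimed in Remark 1.

Now take $\theta=\lceil(\psi-1)/\lambda\rceil$ and let $\lambda\to0$. Then $\lambda\mathbb EX\to\psi$ and $\lambda^2\operatorname{Var}X\to1$, so

$$\limsup_{\lambda\to0}\lambda J^*\le\frac{\psi^2+1}{2\psi}.$$

By Lemma 4 and Theorem 3, every feasible oblivious policy has $J^\pi\ge A+\Lambda$. Here $A=(1+\varepsilon)\mathbb EX/2$, so

$$\lambda(A+\Lambda)\to\frac{(1+\varepsilon)\psi}2+1=\frac{\psi^2+1}2.$$

The ratio is therefore at least $\psi$ in the limit. The case $\varepsilon=0$ completes the proof of Theorem 7, and the case $\varepsilon=\bar\varepsilon$ completes that of Theorem 8. ∎
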